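\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\IP}{\operatorname{IP}}

\begin{document}
\title{Sharp Proximity in Dimension Three and the Bound $\lceil n/3\rceil\Delta$ for Integral Right Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $x^*$ be an optimal vertex of the linear program $\max\{c^\top x: Ax\le b\}$, where $A\in\Z^{m\times n}$ and $b\in\Z^m$, and let $\Delta$ be the largest absolute minor of $A$ of order $n-1$. Cook, Gerards, Schrijver, and Tardos showed that the associated integer program, if feasible, has an optimal solution within $\ell_\infty$-distance $n\Delta$ of $x^*$. Celaya, Kuhlmann, Paat, and Weismantel lowered the factor $n$ to $n/2$ and later to $(4n+2)/9$. We lower it to $\lceil n/3\rceil$. In dimension three the factor is then $1$, which is best possible. The same method proves the weak Hilbert basis conjecture of Henk, Kuhlmann, and Weismantel up to dimension four.
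\end{abstract}

\section{Introduction.}

Let $A\in\Z^{m\times n}$ have rank $n$. For $b\in\Q^m$ and $c\in\Q^n$ we write
\begin{align*}
\cP(A,b)&:=\{x\in\R^n: Ax\le b\},\\
\LP(A,b,c)&:=\max\{c^\top x: x\in\cP(A,b)\},\\
\IP(A,b,c)&:=\max\{c^\top x: x\in\cP(A,b)\cap\Z^n\}.
\end{align*}
A \emph{proximity} bound limits the distance from an optimal vertex of the linear program to a closest optimal solution of the integer program. Such bounds confine the search for an integer optimum, and they control the running time of several algorithms~\cite{EW}. The classical bound is expressed through $\Delta_k(A)$, the largest absolute value of a $k\times k$ minor of $A$. We quote it in the form given in~\cite{CKPW2}.

\begin{theorem}[Cook et al.~\cite{CGST}]\label{thm:cook}
Let $b\in\Q^m$ and $c\in\Q^n$, and suppose that $\IP(A,b,c)$ is feasible. For each optimal vertex $x^*$ of $\LP(A,b,c)$, some optimal solution $z^*$ of $\IP(A,b,c)$ satisfies $\|x^*-z^*\|_\infty\le n\cdot\Delta_{n-1}(A)$.
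\end{theorem}

For rational $b$ the factor $n$ cannot be improved~\cite[Section 17.2]{Sch}. For integral $b$ and $n\ge2$, Celaya, Kuhlmann, Paat, and Weismantel replaced it by $n/2$ in~\cite{CKPW1} and by $(4n+2)/9$ in~\cite{CKPW2}. Recent work~\cite{AAJO,KX} still uses the latter as the general bound. Both results come from splitting $x^*-z^*$ into pieces of dimension at most three and bounding each piece by Minkowski's convex body theorem. A three-dimensional piece contributes $\sqrt2$ in~\cite{CKPW1} and $4/3$ in~\cite{CKPW2}. The area estimate behind $4/3$ is attained by a hexagon, so that estimate cannot be sharpened.

Paat, Weismantel, and Weltge~\cite{PWW} conjectured that proximity for integral $b$ does not depend on the dimension. Bounds by the largest subdeterminant, with no extra factor, are known for several classes. These include knapsack feasibility problems~\cite{AHO}, matrices whose maximal minors lie in $\{0,\pm k,\pm2k\}$~\cite{CKPW2}, and standard form programs with at most two equations~\cite{KX}. For standard form programs there is also an asymptotically tight Euclidean bound in terms of the Gram determinant~\cite{AAJO}.

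Our main result removes the extra factor in dimension three, for any number of constraints, and thereby improves the general bound.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $b\in\Z^m$ and $c\in\Q^n$, and suppose that $\IP(A,b,c)$ is feasible. For each optimal vertex $x^*$ of $\LP(A,b,c)$, some optimal solution $z^*$ of $\IP(A,b,c)$ satisfies
\[
\|x^*-z^*\|_\infty<\Big\lceil\frac n3\Big\rceil\cdot\Delta_{n-1}(A).
\]
\end{theorem}

The factor $\lceil n/3\rceil$ is smaller than $(4n+2)/9$ for every $n\ge2$ except $n=4$, where both equal $2$. It is optimal for $n\in\{2,3\}$; see Section~\ref{sec:lower}. We do not claim optimality for larger $n$, and we do not obtain a bound independent of $n$.

The proof has three steps. We first use Minkowski's theorem to replace a three-dimensional counterexample by a long integer vector $h$. We then project along $h$. This produces a planar configuration resembling the extremal hexagon, which the integrality of $A$ rules out. These two steps are carried out in Section~\ref{sec:three}. The last step, in Section~\ref{sec:lift}, passes to arbitrary dimension by the decomposition of~\cite{CKPW1}. There we obtain the bound for all linear forms at once, and we improve the flatness theorem of~\cite{CKPW2} accordingly.

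The planar argument reaches one dimension further for Hilbert bases. A nonzero integer vector in the cone $\{x:Ax\ge0\}$ is a \emph{Hilbert basis element} if it is not the sum of two such vectors. Following~\cite{CKPW1,CKPW2}, for $\alpha\in\R^n$ we put
\[
\Delta^\alpha(A):=\max\left\{\left|\det\begin{pmatrix}\alpha^\top\\ A_K\end{pmatrix}\right|: K\subseteq\{1,\dots,m\},\ |K|=n-1\right\},
\]
where $A_K$ consists of the rows indexed by $K$.

\begin{theorem}\label{thm:hilbert}
Let $n\le4$. Every Hilbert basis element $h$ of $\{x:Ax\ge0\}$ satisfies $|\alpha^\top h|\le\Delta^\alpha(A)$ for all $\alpha\in\R^n$.
\end{theorem}

Henk, Kuhlmann, and Weismantel~\cite{HKW} conjectured that, for integral $\alpha$ nonnegative on the cone, $\alpha^\top h$ is at most the largest absolute $n\times n$ minor of $A$ with the row $\alpha^\top$ appended. Theorem~\ref{thm:hilbert} proves this \emph{weak Hilbert basis conjecture} for $n\le4$. The cases recorded in~\cite{HKW} include $n=2$ and $m\le n+1$. The strong form of the conjecture is false~\cite{KX}.

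\subsection{Preliminaries and notation.}

We write $[m]:=\{1,\dots,m\}$ and denote the rows of $A$ by $a_1^\top,\dots,a_m^\top$. A \emph{signed row} is one of the vectors $\pm a_i$. Vectors are compared and rounded componentwise. Since $A$ has rank $n$, we have $\Delta^\alpha(A)>0$ whenever $\alpha\ne0$.

For $x\in\R^n$ define
\[
\cB(x):=\big\{y\in\R^n:\ \min\{0,\lfloor a_i^\top x\rfloor\}\le a_i^\top y\le\max\{0,\lceil a_i^\top x\rceil\}\text{ for all }i\in[m]\big\}.
\]
This is the spindle of~\cite{CKPW1} with its constraints rounded outward. We call $x$ \emph{reduced} if $\cB(x)\cap\Z^n=\{0\}$. Changing the signs of rows affects neither $\cB(x)$ nor $\Delta^\alpha(A)$. When studying a single $x$ we may therefore assume $Ax\ge0$, and then
\[
\cB(x)=\{y: 0\le Ay\le\lceil Ax\rceil\}.
\]

A standard exchange argument turns proximity into a question about reduced vectors. It is the only step of the proof that uses the integrality of $b$.

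\begin{lemma}\label{lem:reduce}
Let $b\in\Z^m$ and $c\in\Q^n$, let $x^*$ be an optimal vertex of $\LP(A,b,c)$, and suppose that $\IP(A,b,c)$ is feasible. Then $x^*-z^*$ is reduced for some optimal solution $z^*$ of $\IP(A,b,c)$.
\end{lemma}

\begin{proof}
Let $T$ index the constraints that are tight at $x^*$. Then $A_T$ has rank $n$, and $c^\top$ is a nonnegative combination of its rows. Choose an optimal integer solution $z^*$ that minimizes the nonnegative integer $\sum_{i\in T}(b_i-a_i^\top z^*)$.

Suppose that $y\in\cB(x^*-z^*)$ is integral and nonzero. Each number $b_i-a_i^\top z^*$ is a nonnegative integer and is at least $a_i^\top(x^*-z^*)$. Hence it is at least $a_i^\top y$, and $z^*+y$ is feasible. From $A_T(x^*-z^*)\ge0$ we get $A_Ty\ge0$, so $c^\top y\ge0$ and $z^*+y$ is optimal. As $A_Ty\ne0$, this contradicts the choice of $z^*$.\qed
\end{proof}

\section{A sharp bound in dimensions one, two, and three.}\label{sec:three}

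This section proves the following estimate. The cases $n\le2$ are contained in~\cite{CKPW1}.

\begin{theorem}\label{thm:three}
If $n\le3$ and $x\in\R^n$ is reduced, then $|\alpha^\top x|<\Delta^\alpha(A)$ for all $\alpha\in\R^n\setminus\{0\}$.
\end{theorem}

We begin with two lemmas about the plane. Let $\Lambda$ be a lattice of rank two in a two-dimensional real vector space $E$. For linear forms $f,g$ on $E$ put
\[
[f,g]:=|f(y)g(w)-f(w)g(y)|,
\]
where $y,w$ is any basis of $\Lambda$. We call a finite set $\cF=-\cF$ of linear forms \emph{exceptional} for $\Lambda$ if
\begin{itemize}
\item[(E1)] for every nonzero $y\in\Lambda$ there is $f\in\cF$ with $f(y)\ge1$, and
\item[(E2)] $[f,g]<1$ for all $f,g\in\cF$.
\end{itemize}
Exceptional sets exist. On $\Z^2$, the forms with coefficient vectors $\pm(1,-\frac12)$, $\pm(-\frac12,1)$ and $\pm(\frac12,\frac12)$ satisfy (E1) and have $[f,g]\le3/4$. They define the hexagon mentioned in the introduction.

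The first lemma shows that every exceptional set has a similar sign pattern. It is an analogue of Selling's obtuse superbase for Euclidean lattices; see~\cite{CS}.

\begin{lemma}\label{lem:superbase}
Let $\cF$ be exceptional for $\Lambda$. There are $y_1,y_2,y_3\in\Lambda$ with sum zero, any two of which form a basis, such that the following holds. For every choice of $f_1,f_2,f_3\in\cF$ with $f_j(y_j)\ge1$, the numbers
\[
e_j:=f_j(y_j)-1\qquad\text{and}\qquad p_{jk}:=-f_j(y_k)\quad(k\ne j)
\]
satisfy
\begin{equation}\label{eq:super}
0<p_{jk}<1,\qquad p_{jk}p_{kj}>e_j+e_k,\qquad e_1+e_2+e_3<1.
\end{equation}
\end{lemma}

\begin{proof}
Put $\|y\|:=\max_{f\in\cF}f(y)$. By (E1) and Minkowski's theorem, the set $\{y:\|y\|<1\}$ has finite area, so $\|\cdot\|$ is a norm.

Let $y,w$ be a basis of $\Lambda$, and let $f,g\in\cF$ satisfy $f(y)\ge1$ and $g(w)\ge1$. By (E2),
\begin{equation}\label{eq:sign}
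f(w)g(y)>f(y)g(w)-1\ge0.
\end{equation}
Thus $f(w)$ and $g(y)$ are nonzero and have the same sign. Varying $f$ and $g$ one at a time shows that this sign depends only on $y$ and $w$. Call the basis \emph{acute} if the sign is positive and \emph{obtuse} otherwise. Replacing $w$ by $-w$ exchanges the two cases. For an acute basis, choosing $f$ and $g$ with $f(y)=\|y\|$ and $g(w)=\|w\|$ gives
\[
\|y+w\|>\max\{\|y\|,\|w\|\}.
\]

Let $y_1$ be a shortest nonzero vector of $\Lambda$. Let $y_2$ be a shortest vector that completes $y_1$ to a basis, with its sign chosen to make this basis obtuse. Put $y_3:=-y_1-y_2$. If $y_1,y_3$ were acute, then $\|y_2\|>\|y_3\|$, contrary to the choice of $y_2$. If $y_2,y_3$ were acute, then $\|y_1\|>\|y_2\|$, contrary to the choice of $y_1$. So all three bases are obtuse, which means $p_{jk}>0$. The middle inequality of~\eqref{eq:super} follows from~\eqref{eq:sign}.

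Let $\{j,k,l\}=\{1,2,3\}$. The three vectors sum to zero, so
\begin{equation}\label{eq:rowsum}
1+e_j=p_{jk}+p_{jl}.
\end{equation}
Together with (E2) this gives
\[
1>(1+e_j)(1+e_k)-p_{jk}p_{kj}=p_{jl}(1+e_k)+p_{jk}p_{kl}>p_{jl}.
\]
Consequently $p_{jk}>p_{jk}p_{kj}>e_j+e_k$ for all $j\ne k$. Hence $1+e_1=p_{12}+p_{13}>2e_1+e_2+e_3$, which is the last inequality of~\eqref{eq:super}.\qed
\end{proof}

Given $y_j$ and $f_j$ as in Lemma~\ref{lem:superbase}, define
\[
\varepsilon_{jk}:=\frac{e_j}{p_{jk}}\in[0,1),\qquad
S_j:=\{y_j+\varepsilon y_k:\ k\ne j,\ 0\le\varepsilon\le\varepsilon_{jk}\}.
\]
The set $S_j$ consists of two segments that start at $y_j$ and end on the line $f_j=1$. Integrality enters through the second part of the next lemma.

\begin{lemma}\label{lem:zeros}
With this notation, the following statements hold.
\begin{enumerate}
\item A nonzero linear form on $E$ has a zero in at most one of $S_1,S_2,S_3$.
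\item Suppose that $f_j=g+t_1+\dots+t_r$ for linear forms with $g(y_j)\ge1$ and $t_i(y_j)\ge0$ for all $i$. Suppose also that $g(y_k)\in\Z$ for some $k\ne j$. Then some $t_i$ is a nonzero form that has a zero in $S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, let $\theta$ be a nonzero form and put $M:=\max_i|\theta(y_i)|>0$. Suppose that $\theta$ vanishes at $y_j+\varepsilon y_k\in S_j$, and let $l$ be the third index. Then
\[
\theta(y_j)=-\varepsilon\,\theta(y_k),\qquad\theta(y_l)=-(1-\varepsilon)\,\theta(y_k),
\]
so $|\theta(y_j)|<|\theta(y_k)|=M$.

Now assume that $\theta$ has zeros in two of the sets, say $S_1$ and $S_2$. Then $M$ is attained only at $y_3$, so these zeros have the form $y_1+\varepsilon y_3$ and $y_2+\varepsilon'y_3$. Their sum is $(\varepsilon+\varepsilon'-1)y_3$, and therefore $\varepsilon+\varepsilon'=1$. On the other hand,~\eqref{eq:super} gives $\varepsilon_{j3}<p_{3j}-e_3/p_{j3}\le p_{3j}-e_3$ for $j=1,2$. By~\eqref{eq:rowsum},
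\[
\varepsilon+\varepsilon'<p_{31}+p_{32}-2e_3=1-e_3\le1,
\]
a contradiction.

For Part 2, let $l$ be the index other than $j$ and $k$. If $g(y_k)\ge0$, put $q:=y_j+\varepsilon_{jk}y_k$. Otherwise $g(y_k)\le-1$, and we put
\[
q:=y_j+\varepsilon_{jl}y_l=(1-\varepsilon_{jl})y_j-\varepsilon_{jl}y_k.
\]
In both cases $[y_j,q]\subseteq S_j$ and $g(q)\ge1=f_j(q)$. Thus $\sum_it_i(q)\le0$. The forms $t_i$ are not all zero, because $f_j(y_k)=-p_{jk}$ is not an integer. So some nonzero form $t_i$ satisfies $t_i(q)\le0\le t_i(y_j)$, and it vanishes somewhere on $[y_j,q]$.\qed
\end{proof}

We next pass from a long reduced vector to a long integer vector. The convex body used here is a variant of the one in~\cite{CKPW1}. We make it twice as long, and we keep the lattice point it contains for further analysis.

\begin{lemma}\label{lem:anchor}
Let $n=3$, let $x$ be reduced with $Ax\ge0$, and suppose that $\alpha^\top x\ge\Delta^\alpha(A)>0$. Then there is a primitive vector $h\in\Z^3$ with
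\[
\alpha^\top h>\Delta^\alpha(A)\qquad\text{and}\qquad0\le Ah\le2\lceil Ax\rceil.
\]
\end{lemma}

\begin{proof}
Number the rows so that $|\det(\alpha,a_1,a_2)|=\Delta^\alpha(A)$. Define $r_1,r_2\in\R^3$ by $\alpha^\top r_j=0$ and $a_k^\top r_j=\delta_{jk}$ for $j,k\in\{1,2\}$. Cramer's rule gives $|a_i^\top r_j|\le1$ for all $i\in[m]$. Moreover, $|\det(x,r_1,r_2)|=\alpha^\top x/\Delta^\alpha(A)\ge1$. Hence the symmetric convex set
\[
Q_\tau:=\{tx+\mu_1r_1+\mu_2r_2:\ |t|\le\tau,\ |\mu_1|+|\mu_2|<1\}
\]
has volume at least $4\tau$. By Minkowski's theorem it contains a nonzero integer vector for every $\tau>2$. Since $Q_3\cap\Z^3$ is finite, the same is true for $\tau=2$.

Let $h=tx+\mu_1r_1+\mu_2r_2\in Q_2$ be such a vector. We may take $h$ primitive and $t\ge0$. For each $i$ we have $|a_i^\top h-t\,a_i^\top x|<1$, so the integrality of $Ah$ gives
\[
0\le Ah\le\lceil tAx\rceil\le2\lceil Ax\rceil.
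\]
If $t\le1$, then $h\in\cB(x)$, which is impossible. Thus $t>1$ and $\alpha^\top h=t\,\alpha^\top x>\Delta^\alpha(A)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
If $n<3$, replace $A$ by the block diagonal matrix with blocks $A$ and $I_{3-n}$, and append zeros to $x$ and $\alpha$. This keeps $x$ reduced and changes neither $\alpha^\top x$ nor $\Delta^\alpha(A)$. So let $n=3$, and suppose that the theorem fails. After changing signs we have $Ax\ge0$ and $\alpha^\top x\ge\Delta^\alpha(A)$. Take $h$ from Lemma~\ref{lem:anchor}.

Let $E:=\R^3/\R h$, and let $\Lambda$ be the image of $\Z^3$ in $E$. Put $s(y):=\alpha^\top y/\alpha^\top h$. For a signed row $a$, the form
\[
\bar a(y):=a^\top y-(a^\top h)\,s(y)
\]
vanishes at $h$ and so is defined on $E$. Let $\cF$ be the set of these forms. We show that $\cF$ is exceptional for $\Lambda$.

Extend $h$ to a basis of $\Z^3$. Subtracting multiples of $\alpha$ from signed rows $a,a'$ and evaluating on this basis gives
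\[
|\det(\alpha,a,a')|=\alpha^\top h\cdot[\bar a,\bar a'].
\]
Since $\alpha^\top h>\Delta^\alpha(A)$, condition (E2) follows.

For (E1), we claim that each nonzero $y\in\Lambda$ has a preimage $w\in\R^3$ for which some signed row $a$ satisfies
\begin{equation}\label{eq:witness}
w\in\Z^3\cup\big(\Z^3+\tfrac12h\big),\qquad a^\top w\ge1,\qquad(a^\top h)\,s(w)\le0.
\end{equation}
Let $z\in\Z^3$ be the preimage of $y$ with $0\le s(z)<1$. There are three cases.
\begin{itemize}
\item If $a_i^\top z\le-1$ for some $i$, take $w:=z$ and $a:=-a_i$.
\item If $a_i^\top z\ge a_i^\top h+1$ for some $i$, take $w:=z-h$ and $a:=a_i$.
\item Otherwise $Az\ge0$ and $A(h-z)\ge0$. Both $z$ and $h-z$ are nonzero, so neither lies in $\cB(x)$. As $\lceil Ax\rceil\ge\frac12Ah$, there are indices $i,i'$ with
\[
a_i^\top z\ge\tfrac12a_i^\top h+1,\qquad a_{i'}^\top(h-z)\ge\tfrac12a_{i'}^\top h+1.
\]
Put $w:=z-\frac12h$, so that $a_i^\top w\ge1$ and $-a_{i'}^\top w\ge1$. Take $a:=a_i$ if $s(w)\le0$, and $a:=-a_{i'}$ otherwise.
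\end{itemize}
This proves the claim. From~\eqref{eq:witness} we get $\bar a(y)\ge1$, so (E1) holds.

Take $y_1,y_2,y_3$ from Lemma~\ref{lem:superbase}. For each $y_j$ choose $w_j$ and $a^{(j)}$ as in~\eqref{eq:witness}, and put $f_j:=\bar a^{(j)}$. Two of the vectors $w_j$ lie in the same one of the cosets $\Z^3$ and $\Z^3+\frac12h$. After relabeling, these are $w_1$ and $w_2$, and then $w_1+w_2\in\Z^3$.

Let $\sigma:E\to\R^3$ be the linear map with $\sigma(y_1)=w_1$ and $\sigma(y_2)=w_2$. It sends each point of $E$ to one of its preimages, and $\sigma(y_3)=-w_1-w_2$ is integral. With $\theta:=s\circ\sigma$ we have
\[
f_j(y)=a^{(j)\top}\sigma(y)-(a^{(j)\top}h)\,\theta(y)\qquad\text{for all }y\in E.
\]
Let $j\in\{1,2\}$. The form $a^{(j)\top}\sigma$ is at least $1$ at $y_j$ and is an integer at $y_3$. The form $-(a^{(j)\top}h)\,\theta$ is nonnegative at $y_j$. By Part 2 of Lemma~\ref{lem:zeros}, the form $\theta$ is nonzero and has a zero in $S_j$. So $\theta$ has zeros in both $S_1$ and $S_2$, which contradicts Part 1.\qed
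\end{proof}

\section{From dimension three to arbitrary dimension.}\label{sec:lift}

The two lemmas of this section are versions of the dimension reduction and the spindle lemma of~\cite{CKPW1}. We include short proofs in our notation. For $x\in\R^n$ let
\[
V(x):=\{y\in\R^n:\ a_i^\top y=0\text{ for all $i$ with }a_i^\top x=0\}.
\]

\begin{lemma}\label{lem:restrict}
If $x\in\R^n$ is reduced and $\dim V(x)\le3$, then $|\alpha^\top x|<\Delta^\alpha(A)$ for all $\alpha\ne0$.
\end{lemma}

\begin{proof}
We may assume $\alpha^\top x\ne0$, so that $d:=\dim V(x)\ge1$. Choose $I\subseteq[m]$ with $|I|=n-d$ and $\ker A_I=V(x)$. Let $(U'\ U)$ be a unimodular matrix whose last $d$ columns $U$ form a basis of $V(x)\cap\Z^n$. Write $x=U\hat x$, and put $\hat A:=AU$ and $\hat\alpha:=U^\top\alpha$. Then $\hat x$ is reduced with respect to $\hat A$, and Theorem~\ref{thm:three} gives $|\alpha^\top x|=|\hat\alpha^\top\hat x|<\Delta^{\hat\alpha}(\hat A)$.

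Let $K$ attain $\Delta^{\hat\alpha}(\hat A)$. It is disjoint from $I$, because $\hat A_I=0$. Multiplication by $(U'\ U)$ produces a block triangular matrix, which shows
\[
\left|\det\begin{pmatrix}\alpha^\top\\ A_{I\cup K}\end{pmatrix}\right|=|\det(A_IU')|\cdot\Delta^{\hat\alpha}(\hat A).
\]
Here $\det(A_IU')$ is a nonzero integer. Hence $\Delta^{\hat\alpha}(\hat A)\le\Delta^\alpha(A)$.\qed
\end{proof}

\begin{lemma}\label{lem:split}
Let $Ax\ge0$ and $d:=\dim V(x)>3$. Then there is $y\in\R^n$ with $0\le Ay\le Ax$, $\dim V(y)\le3$ and $\dim V(x-y)\le d-3$.
\end{lemma}

\begin{proof}
Inside $V(x)$, consider the polytope given by the \emph{lower} constraints $a_i^\top y\ge0$ and the \emph{upper} constraints $a_i^\top y\le a_i^\top x$, for all $i$ with $a_i^\top x>0$. Only lower constraints are tight at the vertex $0$, and only upper constraints are tight at the vertex $x$. Starting at $0$, maximize $\sum_ia_i^\top y$ by the simplex method with Bland's rule. The method ends at $x$, the unique maximizer.

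Each pivot exchanges one constraint. So some feasible basis along the way has exactly $3$ upper and $d-3$ lower constraints. Let $y$ be its basic solution. The rows of the basis are linearly independent on $V(x)$. The $d-3$ lower ones vanish at $y$, and the $3$ upper ones vanish at $x-y$.\qed
\end{proof}

\begin{theorem}\label{thm:general}
In the setting of Lemma~\ref{lem:reduce}, some optimal solution $z^*$ of $\IP(A,b,c)$ satisfies
\[
|\alpha^\top(x^*-z^*)|<\Big\lceil\frac n3\Big\rceil\cdot\Delta^\alpha(A)\qquad\text{for all }\alpha\in\R^n\setminus\{0\}.
\]
\end{theorem}

\begin{remark}
If $\alpha$ is a standard unit vector, then $\Delta^\alpha(A)\le\Delta_{n-1}(A)$. Thus Theorem~\ref{thm:general} implies Theorem~\ref{thm:main}.
\end{remark}

\begin{proof}[of Theorem~\ref{thm:general}]
Choose $z^*$ by Lemma~\ref{lem:reduce}, put $x:=x^*-z^*$, and change the signs of rows so that $Ax\ge0$. Repeated use of Lemma~\ref{lem:split} gives $x=x_1+\dots+x_k$, where $1\le k\le\lceil n/3\rceil$, $0\le Ax_j\le Ax$ and $\dim V(x_j)\le3$. Each $x_j$ is reduced, since $\cB(x_j)\subseteq\cB(x)$. Now apply Lemma~\ref{lem:restrict} to each $x_j$ and add the inequalities.\qed
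\end{proof}

As observed in~\cite{CKPW2}, proximity for arbitrary linear forms bounds the width of polyhedra without integer points. Their Theorem 4 has the factor $(4n+2)/9$, which we can now replace as well.

\begin{corollary}
Let $b\in\Z^m$, and suppose that $\cP(A,b)$ is nonempty and contains no integer point. Then some nonzero row $a_i$ satisfies
\[
\max_{x\in\cP(A,b)}a_i^\top x-\min_{x\in\cP(A,b)}a_i^\top x<\Big\lceil\frac n3\Big\rceil\cdot\Delta_n(A)-1.
\]
\end{corollary}

\begin{proof}
Raise the entries of $b$ by one, in cyclic order, until an integer point first becomes feasible. Let $b'$ be the resulting vector and $i$ the last index raised. Then $a_i\ne0$, and every integer point $z\in\cP(A,b')$ has $a_i^\top z=b'_i\ge b_i+1$.

The form $a_i^\top x$ is bounded below on $\cP(A,b')$, since otherwise an integral recession direction would lead to an integer point with a smaller value. Let $x^*$ be a vertex that minimizes it. Theorem~\ref{thm:general}, with $c=-a_i$ and $\alpha=a_i$, gives $a_i^\top x^*>b_i+1-\lceil n/3\rceil\Delta_n(A)$. Every $x\in\cP(A,b)$ satisfies $a_i^\top x^*\le a_i^\top x\le b_i$.\qed
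\end{proof}

\section{Hilbert bases in dimension four.}\label{sec:hilbert}

In the proof of Theorem~\ref{thm:three}, one linear form had to vanish in two of the sets $S_j$. Here we project along a plane, and two linear forms will have to account for all three sets. We find the plane by moving constraints outward until they meet a lattice point, in the spirit of Scarf~\cite{Sca}.

\begin{proof}[of Theorem~\ref{thm:hilbert}]
After appending an identity block as before, we may assume $n=4$. Suppose that the theorem fails. After changing the sign of $\alpha$ we have $\alpha^\top h>\Delta^\alpha(A)$. Put
\[
Z:=\{z\in\Z^4\setminus\{0,h\}:\ 0\le\alpha^\top z\le\alpha^\top h\},
\]
which is nonempty. For $l\in[m]$ let $q_l(z)$ be the distance from $a_l^\top z$ to the interval $[0,a_l^\top h]$. Choose $u\in Z$ to minimize $\sum_lq_l(u)$. This sum is positive because $h$ is a Hilbert basis element. The map $z\mapsto h-z$ preserves $Z$ and each $q_l$, so we may assume $a_i^\top u\le-1$ for some $i$.

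Put $v:=h-u$, so that $a_i^\top v>0$. The absolute determinant of the forms $\alpha,a_i$ on the pair $u,v$ is
\begin{equation}\label{eq:D}
D:=(\alpha^\top h)\,|a_i^\top u|+(\alpha^\top u)(a_i^\top h)\ge\alpha^\top h>\Delta^\alpha(A).
\end{equation}
Hence $W:=\R u+\R v$ is a plane complementary to $\alpha^\perp\cap a_i^\perp$. Write the projection onto $W$ along $\alpha^\perp\cap a_i^\perp$ as $\pi(y)=\lambda(y)u+\mu(y)v$. Let $\Pi$ be the parallelogram with vertices $0,u,v,h$. The range of $a_l^\top y$ on $\Pi$ is $[-q_l(u),\,a_l^\top h+q_l(u)]$.

We claim that for every nonzero $z\in\Z^4$ with $\lambda(z),\mu(z)\in[0,1)$, some signed row $a$ satisfies
\begin{equation}\label{eq:outside}
a^\top z\ge1+\max_{y\in\Pi}a^\top y.
\end{equation}
Such a $z$ belongs to $Z$, because $\alpha^\top z=\alpha^\top\pi(z)$ and $\lambda(h)=1$. If~\eqref{eq:outside} fails for every $a$, then integrality gives $q_l(z)\le q_l(u)$ for all $l$. Moreover, $a_i^\top z=a_i^\top\pi(z)$ lies strictly between $a_i^\top u$ and $a_i^\top v$, so $q_i(z)<q_i(u)$. This contradicts the choice of $u$ and proves the claim. In particular, no such $z$ lies in $W$. Therefore $W\cap\Z^4=\Z u+\Z v$.

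Let $E:=\R^4/W$, and let $\Lambda$ be the image of $\Z^4$. Let $\cF$ consist of the forms $\bar a(y):=a^\top(y-\pi(y))$ on $E$, where $a$ is a signed row. Each nonzero element of $\Lambda$ has a preimage $z$ as in the claim, so~\eqref{eq:outside} gives (E1). The form $a^\top\pi$ is a linear combination of $\alpha^\top$ and $a_i^\top$. Evaluating on a basis of $\Z^4$ that extends $u,v$, we therefore obtain
\[
|\det(\alpha,a_i,a,a')|=D\cdot[\bar a,\bar a'].
\]
By~\eqref{eq:D}, condition (E2) holds too.

Take $y_1,y_2,y_3$ from Lemma~\ref{lem:superbase}. For each $j$ choose a preimage $z_j$ and a signed row $a^{(j)}$ as in~\eqref{eq:outside}, and put $f_j:=\bar a^{(j)}$. Write $\beta_j:=a^{(j)\top}u$ and $\gamma_j:=a^{(j)\top}v$; these are integers. Obtain $w_j$ from $z_j$ by subtracting $u$ if $\beta_j>0$ and subtracting $v$ if $\gamma_j>0$. Then
\begin{equation}\label{eq:witness4}
w_j\in\Z^4,\qquad a^{(j)\top}w_j\ge1,\qquad\beta_j\lambda(w_j)\le0,\qquad\gamma_j\mu(w_j)\le0.
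\end{equation}
It follows that $e_j\ge|\beta_j\lambda(w_j)|+|\gamma_j\mu(w_j)|$.

We now arrange that $w_1+w_2+w_3=0$. This sum lies in $\Z u+\Z v$, so $\sum_j\lambda(w_j)$ is an integer. If all $\beta_j$ are nonzero, then $\sum_j|\lambda(w_j)|\le e_1+e_2+e_3<1$, and this integer is zero. If some $\beta_j$ is zero, we make the integer zero by adding an integer multiple of $u$ to $w_j$, which preserves~\eqref{eq:witness4}. The same argument applies to $\mu$ and $v$.

Thus there is a linear map $\sigma:E\to\R^4$ with $\sigma(y_j)=w_j$ for $j=1,2,3$, and
\[
f_j=a^{(j)\top}\sigma-\beta_j\,(\lambda\circ\sigma)-\gamma_j\,(\mu\circ\sigma).
\]
By~\eqref{eq:witness4}, Part 2 of Lemma~\ref{lem:zeros} applies for each $j$. So each of $S_1,S_2,S_3$ contains a zero of a nonzero form among $\lambda\circ\sigma$ and $\mu\circ\sigma$. One of these two forms is used twice, which contradicts Part 1.\qed
\end{proof}

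\begin{remark}
This proof uses that all four vertices of $\Pi$ are integral. We have not extended it to arbitrary reduced vectors in dimension four. Such an extension would replace $\lceil n/3\rceil$ by $\lceil n/4\rceil$ in Theorem~\ref{thm:main}.
\end{remark}

\section{A matching lower bound.}\label{sec:lower}

A standard example shows that the factor $1$ cannot be lowered; see~\cite{CKPW1} for full-dimensional examples. Let $n\ge2$ and $\Delta\ge2$ be integers, and write the system
\[
x_1=\Delta x_2,\qquad0\le x_1\le\Delta-1,\qquad x_3=\dots=x_n=0
\]
as $Ax\le b$. Then $b$ is integral and $\Delta_{n-1}(A)=\Delta$. The only integer solution is $z^*=0$. The objective $x_1$ is maximized at the vertex $x^*=(\Delta-1,1-1/\Delta,0,\dots,0)^\top$, and
\[
\|x^*-z^*\|_\infty=\Big(1-\frac1\Delta\Big)\Delta_{n-1}(A).
\]
Letting $\Delta$ grow shows that the factor in Theorem~\ref{thm:main} is optimal for $n=2$ and $n=3$.

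\end{document}
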